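# Entropy of a Family Ψ: the Optimal Radius-Margin Bounds for the Scale-sensitive Ψ-dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with values in $\mathbb R^Q$ has one scale-sensitive Ψ-dimension for each family Ψ of partial dichotomies of the categories and each of two margin operators. We determine how these choices affect the capacity of the multi-class SVMs. With the first operator, the best constant in the radius-margin bound is given, up to an absolute factor, by a Körner-type entropy of Ψ. With the second, its order does not depend on Ψ. For the first operator, the constant of the margin Natarajan dimension is exactly $Q-1$. Those of the Graph dimension, of one balanced dichotomy and of the family of all dichotomies are asymptotically $\frac18$, $\frac14$ and $\frac12$ times $Q\log_2Q$.

## 1 Introduction

The capacity of a bi-class support vector machine is summarized by one inequality: its fat-shattering dimension is at most the squared ratio $D$ of the radius of the data to the margin [Bartlett and Shawe-Taylor, 1999]. For classifiers with values in $\mathbb R^Q$, [Guermeur, 2007] replaces this dimension with a whole collection of measures, the scale-sensitive Ψ-dimensions. There is one for each family Ψ and each of two margin operators, $\Delta$ and $\Delta^*$. For the multi-class machines (M-SVMs), that paper bounds one of them, the margin Natarajan dimension associated with $\Delta$, by $\binom Q2D$. It also notes that the argument does not carry over to $\Delta^*$. Later work has concentrated on the Natarajan and Graph dimensions [Guermeur, 2020]. Covering numbers, used as in Theorem 3 of [Attias and Kontorovich, 2024], give $O(DQ\ln Q)$ for all the dimensions, but this bound does not see Ψ.

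It seems not to have been asked which property of Ψ the capacity of an M-SVM depends on. We show that it is an entropy of the sets of categories on which the mappings of Ψ are defined. When this entropy is large, it determines the optimal bound within a factor $4+o(1)$, and this factor cannot be reduced. Section 2 gives the definitions. Section 3 characterizes the dimensions for an arbitrary family. Section 4 computes the optimal constants of the standard families and draws a statistical consequence. The proofs are gathered in the appendix.

## 2 Scale-sensitive Ψ-dimensions of the M-SVMs

The set of categories is $\mathcal Y=\{1,\dots,Q\}$, with $Q\ge3$, and $\mathcal G$ denotes a class of functions from a set $\mathcal X$ into $\mathbb R^Q$.

**Definition 1 (Margin operators [Guermeur, 2007]).** For $g\in\mathcal G$ and $k\in\mathcal Y$,
$$\Delta g_k=\tfrac12\Big(g_k-\max_{l\ne k}g_l\Big),\qquad \Delta^*g_k=\operatorname{sign}(\Delta g_k)\cdot\max_l\Delta g_l .$$

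The symbol $\Delta^\#$ stands for either operator. A mapping $\psi:\mathcal Y\to\{-1,1,*\}$ has two *sides*, $\psi^{-1}(1)$ and $\psi^{-1}(-1)$. Their union is its *support* $S_\psi$. A mapping with an empty side is of no use in the next definition, so Ψ always denotes a nonempty family of mappings with two nonempty sides.

**Definition 2 (Ψ-dimension with margin $\epsilon$ [Guermeur, 2007]).** Points $x_1,\dots,x_n$ of $\mathcal X$ are shattered if there exist $\psi^{(1)},\dots,\psi^{(n)}\in\Psi$ and real *offsets* $b_1,\dots,b_n$ with the following property. For every $y\in\{-1,1\}^n$, some $g\in\mathcal G$ satisfies
$$\max_{k:\ \psi^{(i)}(k)=y_i}\Delta^\#g_k(x_i)-y_ib_i\ge\epsilon\qquad(1\le i\le n).$$
The supremum of such $n$ is $\Psi\text{-dim}(\Delta^\#\mathcal G,\epsilon)$.

Three families come from [Ben-David et al., 1995]:

- the Natarajan family $\Psi_N$, whose mappings have two singleton sides;
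- the Graph family $\Psi_G$, whose mappings oppose one category to all the others;
- the family $\Psi_B$ of all the nonconstant mappings into $\{-1,1\}$.

We say that Ψ is *of Graph type* if each of its mappings has at least one singleton side.

Let $\Phi$ be the feature map of a kernel, with $\|\Phi(x)\|\le\Lambda_\Phi$ on $\mathcal X$. As in Theorem 3 of [Guermeur, 2007], $\bar{\mathcal H}$ is the class of functions $h=(\langle w_k,\Phi(\cdot)\rangle)_{1\le k\le Q}$ such that $\sum_kw_k=0$ and $\frac12\max_{k<l}\|w_k-w_l\|\le\Lambda_w$. Set
$$D=\left(\frac{\Lambda_w\Lambda_\Phi}{\epsilon}\right)^2 .$$
The largest value of $\Psi\text{-dim}(\Delta^\#\bar{\mathcal H},\epsilon)$ over all kernels depends on $\Lambda_w$, $\Lambda_\Phi$ and $\epsilon$ only through $D$. It is denoted by $d^\#_\Psi(D)$.

**Definition 3 (Optimal constants).** $c(\Psi)=\sup_{D>0}d_\Psi(D)/D$ and $c^*(\Psi)=\sup_{D>0}d^*_\Psi(D)/D$.

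Thus $c^\#(\Psi)$ is the best constant in the bound $\Psi\text{-dim}(\Delta^\#\bar{\mathcal H},\epsilon)\le c^\#(\Psi)D$, and Guermeur's theorem reads $c(\Psi_N)\le\binom Q2$. The suprema are also limits as $D\to\infty$ (see A.1).

## 3 Bounding the dimensions in terms of the entropy of Ψ

Let $\mathcal Y_\Psi$ be the union of the supports and let $q$ be its cardinality. For the three families above, $q=Q$.

**Definition 4 (Entropy of Ψ).**
$$K(\Psi)=\min\Big\{\frac1q\sum_{k\in\mathcal Y_\Psi}\log_2\frac1{a_k}\ :\ a_k>0,\ \ \sum_{k\in S_\psi}a_k\le1\ \text{ for all }\psi\in\Psi\Big\}.$$

By the duality theorem of [Csiszár et al., 1990], $\log_2q-K(\Psi)$ is the entropy of the system of supports in the sense of [Körner, 1973], for the uniform distribution. Equivalently, $K(\Psi)$ is the largest conditional entropy of a uniform category of $\mathcal Y_\Psi$, given a random mapping of Ψ whose support contains it. The proofs use only Definition 4.

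To bound the dimensions from above, we send the vectors $w_k$ through a Gaussian channel and decode the shattered signs. Gaussian perturbation of the weights comes from the PAC-Bayesian margin bounds [Langford and Shawe-Taylor, 2002; McAllester, 2007]. Here each category has its own noise level, set by $a_k$. Let $H_2$ be the binary entropy in bits.

**Lemma 1.** *For $0<\eta<1/8$ and $\tau=1-\eta$,*
$$c(\Psi)\le\frac{q}{2\,(1-H_2(4\eta))}\left(\frac{K(\Psi)}{\tau^2}+\frac1{\eta^2}\log_2\frac1\eta\right).$$
*The same bound holds for $c^*(\Psi)$, with $Q$ and $\log_2Q$ in place of $q$ and $K(\Psi)$. One can take $\tau=2-3\eta$ for $c(\Psi)$ when Ψ is of Graph type, and for $c^*(\Psi_N)$.*

The lower bound imitates pulse-position modulation, which attains the capacity per unit energy of that channel (see [Verdú, 1990]). One weight is raised, and the identity of the category that receives it conveys several signs. The use of a category to name a set of points is found in the Cantor classes of [Daniely et al., 2015]. These were realized with a margin in [Daniely and Shalev-Shwartz, 2014], for feature maps that depend on the category. For a positive integer $p$, let $\varphi(p)=\max_{t\in\mathbb N^*}t\,(p+2-2^t)$.

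**Lemma 2.** *Let $(T_j)$ be a partition of $\mathcal Y_\Psi$ into sets each included in a side of a mapping of Ψ. If $L\in\mathbb N^*$ and $\sqrt D\ge\sqrt{8L}+\sqrt{16\log_2Q+36}$, then*
$$d_\Psi(D)\ge L\sum_j\varphi(|T_j|),\qquad d^*_\Psi(D)\ge L\,\varphi(Q-1).$$
*Both bounds hold for the linear kernel on the ball of $\ell_2$, the first one with null offsets.*

A greedy choice of the partition, as in minimum entropy set cover [Cardinal et al., 2008], makes the two lemmas meet. We write $\asymp$ for equality up to absolute factors.

**Theorem 1.** *For every $Q$ and every Ψ,*
$$c(\Psi)\asymp q\,(1+K(\Psi)).$$
*Moreover, uniformly over all families as $K(\Psi)\to\infty$,*
$$\tfrac18-o(1)\le\frac{c(\Psi)}{q\,K(\Psi)}\le\tfrac12+o(1),$$
*and this ratio tends to $\frac18$ for the families of Graph type. For the second operator, uniformly in Ψ as $Q\to\infty$,*
$$\tfrac18-o(1)\le\frac{c^*(\Psi)}{Q\log_2Q}\le\tfrac12+o(1).$$

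The sizes of the supports alone could not give such a characterization. Suppose that they all have cardinality $r+1$.

- If every category belongs to the same number of supports, averaging the constraints and applying Jensen's inequality gives $K(\Psi)=\log_2(r+1)$. Hence $c(\Psi)\asymp Q\ln(r+1)$.
- If the supports are the sets $\{1,\dots,r,k\}$ for $k>r$, then $QK(\Psi)=r\log_2Q+(Q-r)\log_2\frac Q{Q-r}$. Hence $c(\Psi)\asymp Q+r\ln Q$.

For $r$ of order $\sqrt Q$, only the first family pays a logarithm. With $\Delta^*$, all such distinctions disappear. Even a single mapping defined on two categories has a constant of order $Q\ln Q$.

## 4 Optimal constants of the standard families

The Natarajan family has entropy 1, so Theorem 1 gives only the order of its constant. The value can be computed.

**Theorem 2.** *For every $Q$, $c(\Psi_N)=Q-1$. As $Q\to\infty$, $c^*(\Psi_N)\sim\frac18Q\log_2Q$.*

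The inequality $c(\Psi_N)\le Q-1$ is the argument of [Bartlett and Shawe-Taylor, 1999], applied to all pairs of categories at once. It parallels the mistake bound of the multi-class perceptron [Crammer and Singer, 2003]. The theorem adds that it cannot be improved. It also shows that Guermeur's restriction to $\Delta$ reflects a real difference between the operators: changing operator multiplies the optimal constant by $(\frac18+o(1))\log_2Q$.

The next three families all have entropy $\log_2Q$. They show that both ends of the interval in Theorem 1 are reached.

**Theorem 3.** *As $Q\to\infty$:*

1. $c(\Psi_G)\sim\frac18Q\log_2Q$;
2. $c(\Psi_B)\sim c^*(\Psi_B)\sim\frac12Q\log_2Q$;
3. *if $\psi\in\Psi_B$ and $|\psi^{-1}(1)|/Q\to\rho\in[0,1]$, then*
$$c(\{\psi\})\sim\tfrac18\big(\sqrt\rho+\sqrt{1-\rho}\big)^2\,Q\log_2Q .$$

The third case is that of an M-SVM whose categories are merged into two fixed groups. For balanced groups the constant is $\frac14$, half of what Lemma 1 gives. The reason is that a fixed dichotomy forces each sign to be paid for on both sides, or on one side at twice the amplitude. To prove this, we observe the weights at many noise levels simultaneously, as in the converse for the Gaussian broadcast channel [Bergmans, 1974].

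The entropy of Ψ also governs a learning problem, in which the mappings are questions about the category and only the answers are observed.

**Corollary 1.** *Take the linear kernel on the ball of $\ell_2$, with $D\ge64\log_2Q+144$. Consider the finitely supported distributions of $(x,\psi,k)\in\mathcal X\times\Psi\times\mathcal Y$ such that, for some $h\in\bar{\mathcal H}$, almost surely $\psi(k)\ne*$ and $\Delta h_k(x)\ge\epsilon$. A learner receives $m\ge1$ independent copies of $(x,\psi,\psi(k))$ and predicts $\psi(k)$ from a new pair $(x,\psi)$. The minimax probability of error is*
$$\asymp\min\left\{1,\ \frac{q\,(1+K(\Psi))\,D}{m}\right\}.$$

## 5 Conclusions and future work

The optimal radius-margin bound of every scale-sensitive Ψ-dimension of the M-SVMs has been determined up to an absolute factor. It depends on Ψ through an entropy for $\Delta$, and its order is independent of Ψ for $\Delta^*$. Leading constants have been obtained for the standard families.

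We have no general formula for the leading constant inside $[\frac18,\frac12]$. For the threshold mappings, which define the pseudo-dimension, our results place it between $\frac14$ and $\frac12$. Finally, the upper bounds hold for all $D$, whereas the constructions require $D$ to be at least of order $\ln Q$. Larger margins have not been treated.

## Appendix: proofs

### A.1 Normalization

Identify $x_i$ with $\Phi(x_i)/\Lambda_\Phi$ and set $v_k=\Lambda_\Phi w_k/(2\epsilon)$. For $z\in\mathbb R^Q$, let
$$\delta_k(z)=z_k-\max_{l\ne k}z_l,\qquad \delta_k^*(z)=\operatorname{sign}(\delta_k(z))\max_l\delta_l(z).$$
Then $d^\#_\Psi(D)$ is the largest $n$ for which there exist points $x_1,\dots,x_n$ in the unit ball of $\ell_2$, mappings of Ψ with positive and negative sides $A_i,B_i$, and offsets $b_i$ with the following property. For every $y\in\{-1,1\}^n$, there are vectors $v_1,\dots,v_Q$ with $\|v_k-v_l\|^2\le D$ whose scores $z^i=(\langle v_k,x_i\rangle)_k$ satisfy
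$$\max_{k\in A_i}\delta^\#_k(z^i)\ge1+b_i\ \text{ if }y_i=1,\qquad\max_{l\in B_i}\delta^\#_l(z^i)\ge1-b_i\ \text{ if }y_i=-1.\tag{1}$$
Our upper bounds allow repeated points, and our constructions use distinct ones.

Orthogonal copies of a configuration give $d^\#_\Psi(D)\ge\lfloor D/D_0\rfloor\,d^\#_\Psi(D_0)$. The suprema in Definition 3 are therefore limits.

The definitions give
$$\delta_k\le\delta^*_k\le-\delta^*_l\quad(k\ne l),\qquad \delta_k=\delta_k^*\ \text{ whenever }\delta_k^*>0.\tag{2}$$
In particular, $c(\Psi)\le c^*(\Psi)$.

A common translation of the $v_k$ changes neither (1) nor the distances, so the constraint $\sum_kv_k=0$ can be ignored. Given positive weights $\lambda_k$ on a set of categories, we may instead impose $\sum_k\lambda_kv_k=0$. Then
$$\sum_k\lambda_k\|v_k\|^2=\frac{\sum_{k<l}\lambda_k\lambda_l\|v_k-v_l\|^2}{\sum_k\lambda_k}\le\frac D2\sum_k\lambda_k.\tag{3}$$

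In the upper bounds, $Y$ is uniform on $\{-1,1\}^n$ and the vectors $v_k=v_k(Y)$ satisfy (1). We project them on the span of the $x_i$, so that all spaces are finite-dimensional.

Entropy $H$ and mutual information $I$ are in nats. Let $V$ be a random vector with finitely many values and $Z$ an independent standard Gaussian vector. We use the following fact:
$$\sigma\mapsto2\sigma^2I(V;V+\sigma Z)\ \text{ is nondecreasing and at most }\ \mathbb E\|V\|^2.\tag{4}$$
Indeed, $I(V;\sqrt\lambda V+Z)$ vanishes at $\lambda=0$, and its derivative in $\lambda$ is half the minimum mean square error of estimating $V$ [Guo et al., 2005]. That error is nonincreasing in $\lambda$ and at most $\mathbb E\|V\|^2$.

### A.2 Proof of Lemma 1

*A separating statistic.* Condition (1) is preserved when $A_i$ and $B_i$ are exchanged and $b_i$ and $y_i$ change sign. For $\Delta$ and a family of Graph type, we use this to ensure $|A_i|=1$. For $\Delta^*$, we use it to ensure $b_i\ge0$; with $\Psi_N$, we still have $|A_i|=1$.

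Let $S_i=A_i\cup B_i$ for $\Delta$, and $S_i=\mathcal Y$ for $\Delta^*$. Define
$$F_i(z)=\max_{k\in A_i}\Big(z_k-\max_{l\in S_i\setminus\{k\}}z_l\Big).$$
Then
$$F_i(z^i)\ge b_i+1\ \text{ if }Y_i=1,\qquad F_i(z^i)\le b_i-1\ \text{ if }Y_i=-1.\tag{5}$$
For $\Delta$, this follows directly from (1). For $\Delta^*$, it follows from (1), (2) and $1+b_i>0$.

*The channel.* For $\Delta$, let $(a_k)$ attain the minimum in Definition 4. For $\Delta^*$, take $a_k=1/Q$ on all of $\mathcal Y$. In both cases $a_k\le1$ and $\sum_{k\in S_i}a_k\le1$. Set
$$\lambda_k=\frac2{\tau^2}\ln\frac1{a_k}+\frac2{\eta^2}\ln\frac1\eta .$$
Center the $v_k$ with these weights and let $O_k=v_k+\lambda_k^{-1/2}Z_k$, where the $Z_k$ are independent standard Gaussian vectors. Applying (4) to $V=(\sqrt{\lambda_k}v_k)_k$, and then (3), gives
$$I(Y;O)\le\frac D4\sum_k\lambda_k.\tag{6}$$

*Decoding.* Fix $i$ and condition on $Y$. The noisy scores are $\tilde z_k=\langle O_k,x_i\rangle=z^i_k+\xi_k$, where $\xi_k$ is a centered Gaussian of variance at most $1/\lambda_k$. Since $\tau\ge\eta$,
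$$\mathbb P(\xi_k\ge\tau)\le e^{-\lambda_k\tau^2/2}\le a_k\eta,\qquad\mathbb P(|\xi_k|\ge\eta)\le e^{-\lambda_k\eta^2/2}\le\eta .$$
Let $k_0\in A_i$ attain the maximum defining $F_i(z^i)$. Let $k_1,k_2$ index the two largest scores in $S_i$. With probability at least $1-4\eta$, we have $\xi_k<\tau$ for all $k\in S_i$ and $|\xi_k|<\eta$ for $k\in\{k_0,k_1,k_2\}$.

Every inner maximum in $F_i(z^i)$ is attained at $k_1$ or $k_2$. On this event, therefore,
$$F_i(z^i)-\tau-\eta<F_i(\tilde z)<F_i(z^i)+\tau+\eta .$$
If $\tau=1-\eta$, (5) shows that comparing $F_i(\tilde z)$ with $b_i$ recovers $Y_i$. If $A_i=\{k_0\}$, the upper estimate improves to $F_i(z^i)+2\eta$. The threshold $b_i-1+2\eta$ then recovers $Y_i$ with $\tau=2-3\eta$.

The $Y_i$ are independent, so Fano's inequality gives
$$I(Y;O)\ge\sum_iI(Y_i;O)\ge n\,(1-H_2(4\eta))\ln2 .$$
Comparing with (6) proves the lemma. ∎

### A.3 Proof of Lemma 2

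The constructions share the following device.

**Lemma 3.** *Let $T\subset\mathcal Y$, and let $t,L,N$ be positive integers with $N\le L(|T|+2-2^t)$. Let $e_1,\dots,e_N,u_1,\dots,u_t$ be orthonormal and let $\alpha,\beta>0$. For every $G\subset\{1,\dots,N\}\times\{1,\dots,t\}$, there are vectors $(p_k)_{k\in T}$ such that:*

- *each $p_k$ is a nonnegative combination of the $e_r$ and the $-u_s$, and $\|p_k\|^2\le L/\alpha^2+t/\beta^2$;*
- *if $(r,s)\in G$, one of the numbers $\langle p_k,\alpha e_r+\beta u_s\rangle$ equals 1 and the others are nonpositive;*
- *if $(r,s)\notin G$, they are all nonpositive.*

*Proof.* Group the indices $r$ according to their row $\{s:(r,s)\in G\}$, discarding the empty rows. Cut each group into as few batches of at most $L$ indices as possible. There are fewer than $N/L+2^t-1\le|T|+1$ batches, so they can be given to distinct categories of $T$. If $k$ receives the batch $C_k$, with common row $P_k$, set
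$$p_k=\frac1\alpha\sum_{r\in C_k}e_r-\frac1\beta\sum_{s\notin P_k}u_s .$$
Its product with $\alpha e_r+\beta u_s$ is $\mathbf 1_{\{r\in C_k\}}-\mathbf 1_{\{s\notin P_k\}}$. Set $p_k=0$ for the categories without a batch. ∎

*Operator $\Delta$.* For each $j$, choose $\psi_j\in\Psi$ with a side containing $T_j$, and a category $l_j$ on its other side. Let $t_j$ attain $\varphi(|T_j|)$; then $2^{t_j}\le|T_j|+1\le Q$. Put $N_j=L(|T_j|+2-2^{t_j})$.

Take orthonormal vectors $e^j_r,u^j_s,f_k$ and positive $\alpha,\beta$ with $\alpha^2+2\beta^2=1$. The points are
$$x_{j,r,s}=\alpha e^j_r+\beta u^j_s+\beta f_{l_j}\qquad(r\le N_j,\ s\le t_j),$$
with mapping $\psi_j$ and offset 0. There are $L\sum_j\varphi(|T_j|)$ of them.

Given the signs, apply Lemma 3 to each $T_j$. The set $G$ consists of the pairs $(r,s)$ whose sign is the value of $\psi_j$ on $T_j$. Set $v_k=2p_k+f_k/\beta$ on $\mathcal Y_\Psi$, and $v_k=0$ elsewhere. At $x_{j,r,s}$, category $l_j$ has score 1. If $(r,s)\in G$, one category of $T_j$ has score 2. All remaining scores are nonpositive. Hence (1) holds.

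*Operator $\Delta^*$.* Choose $\psi\in\Psi$ and categories $k_0,l_0$ with $\psi(k_0)=1$ and $\psi(l_0)=-1$. Let $T=\mathcal Y\setminus\{k_0\}$, let $t$ attain $\varphi(Q-1)$, and put $N=L(Q+1-2^t)$. Use the points $\alpha e_r+\beta u_s+\beta f_{k_0}$, with mapping $\psi$ and offset 2.

Apply Lemma 3 to the set $G$ of negative signs. Set $v_k=2p_k$ on $T$ and $v_{k_0}=3f_{k_0}/\beta$. At a positive point, $\delta^*_{k_0}\ge3$. At a negative point, the two highest scores are 3, attained by $k_0$, and 2, so that $\delta^*_{l_0}=-1$. Hence (1) holds.

*Distances.* In both constructions, the $v_k$ have nonnegative inner products and satisfy $\|v_k\|^2\le4L/\alpha^2+(4\log_2Q+9)/\beta^2$. Therefore
$$\|v_k-v_l\|^2\le\frac{8L}{\alpha^2}+\frac{16\log_2Q+36}{2\beta^2}.$$
Under $\alpha^2+2\beta^2=1$, the minimum of the right-hand side is $(\sqrt{8L}+\sqrt{16\log_2Q+36})^2\le D$. ∎

### A.4 Proof of Theorem 1

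The upper bounds follow from Lemma 1. Take $\eta=1/16$ for the order of magnitude. For the asymptotic statements, let $K(\Psi)$ or $Q$ tend to infinity, and then let $\eta\to0$.

For the lower bounds, build a partition of $\mathcal Y_\Psi$ greedily. At each step, choose a side containing the largest number of remaining categories, and remove those categories to form a part. Let $n_k$ be the size of the part containing $k$.

List the elements of any side in the reverse order of their removal. Just before the $i$-th element $k$ of this list was removed, at least $i$ elements of that side remained. Thus $n_k\ge i$. A support consists of two sides, so for $0<\theta<1$,
$$\sum_{k\in S_\psi}n_k^{-1-\theta}\le2\sum_{i\ge1}i^{-1-\theta}\le2+\frac2\theta .$$
The numbers $a_k=n_k^{-1-\theta}/(2+2/\theta)$ are therefore feasible in Definition 4, which gives
$$\frac1q\sum_k\log_2n_k\ge\frac{K(\Psi)-\log_2(2+2/\theta)}{1+\theta}.$$

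Taking $t=1$ gives $\varphi(p)\ge p$. We also have
$$\varphi(p)\ge(1-\theta)\,p\log_2(\theta p/2).\tag{7}$$
This is trivial if $\theta p<2$, and follows from the choice $t=\lfloor\log_2(\theta p)\rfloor$ otherwise. Consequently,
$$\frac1q\sum_j\varphi(|T_j|)\ge\max\left\{1,\ (1-\theta)\left(\frac{K(\Psi)-\log_2(2+2/\theta)}{1+\theta}-\log_2\frac2\theta\right)\right\}.\tag{8}$$

Letting $L\to\infty$ in Lemma 2 yields $c(\Psi)\ge\frac18\sum_j\varphi(|T_j|)$. With $\theta=1/2$, the right-hand side of (8) is at least an absolute multiple of $1+K(\Psi)$. Letting $K(\Psi)\to\infty$ and then $\theta\to0$ gives the constant $\frac18$. Likewise $c^*(\Psi)\ge\varphi(Q-1)/8$, and (7) concludes. ∎

### A.5 Proof of Theorem 2

The statement on $c^*(\Psi_N)$ follows from Lemma 1 with $\tau=2-3\eta$ and from Theorem 1. It remains to compute $c(\Psi_N)$.

*Upper bound.* Write $A_i=\{k_i\}$ and $B_i=\{l_i\}$. By (1),
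$$Y_i\big(\langle v_{k_i}-v_{l_i},x_i\rangle-b_i\big)\ge1 .$$
Let $X_k=\sum_iY_i(\mathbf 1_{\{k_i=k\}}-\mathbf 1_{\{l_i=k\}})x_i$, so that $\mathbb E\sum_k\|X_k\|^2\le2n$. With unit weights, the identity in (3) gives $\sum_k\|v_k\|^2\le(Q-1)D/2$. Summing over $i$, taking expectations and applying the Cauchy-Schwarz inequality,
$$n\le\mathbb E\sum_k\langle v_k,X_k\rangle\le\sqrt{(Q-1)Dn}.$$

*Lower bound.* Let $\alpha^2+\beta^2=1$, with $\alpha,\beta>0$. For $k<l$ and $r\le L$, take the point $\alpha e_{klr}+\beta u_{kl}$, where all the vectors $e_{klr}$ and $u_{kl}$ are orthonormal. Give it the sides $\{k\},\{l\}$ and the offset 0.

Given the signs, let $v_k$ and $v_l$ have the coordinates $y_{klr}/(2\alpha)$ and $-y_{klr}/(2\alpha)$ on $e_{klr}$. Let both have the coordinate $1/(2\beta)$ on $u_{kl}$. All other coordinates are zero. At each point, the required category has score 1 and all others have score 0, so (1) holds. Every squared distance equals
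$$\frac L{\alpha^2}\Big(1+\frac{2(Q-2)}4\Big)+\frac{2(Q-2)}{4\beta^2}=\frac{LQ}{2\alpha^2}+\frac{Q-2}{2\beta^2}.$$
There are $LQ(Q-1)/2$ points. Letting $L\to\infty$ and then $\alpha\to1$ gives $c(\Psi_N)\ge Q-1$. ∎

### A.6 Proof of Theorem 3

Item 1 and the upper bounds in item 2 are cases of Theorem 1. Both constructions below use the $Nt$ points $x_{r,s}=\alpha e_r+\beta u_s$, for $r\le N$ and $s\le t$, with $\alpha^2+\beta^2=1$ and $\alpha,\beta>0$.

**Lower bound in item 2.** For large $Q$, let $t=\lfloor\log_2Q-2\log_2\log_2Q\rfloor$ and $f=\lfloor Q/2^t\rfloor$, so that $t/f\to0$. Fix a map $\pi:\mathcal Y\to\{-1,1\}^t$ whose fibers all have at least $f$ elements. Let $N$ be a multiple of $Q!$. Let $\pi_1,\dots,\pi_N$ be the compositions of $\pi$ with the permutations of $\mathcal Y$, each permutation being used equally often. The mapping attached to $x_{r,s}$ is the $s$-th coordinate of $\pi_r$, and its offset is 0.

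Given the signs, let $\Gamma_r$ be the fiber of $\pi_r$ over $(y_{r,s})_{s\le t}$. Consider any $T\subset\mathcal Y$. A uniformly permuted set of at least $f$ categories lies in $T$ with probability at most $(|T|/Q)^f$. A union bound over the fibers and the inequality $\min\{1,u\}\le u^{1/f}$ give
$$|\{r:\Gamma_r\subset T\}|\le N\min\{1,\,2^t(|T|/Q)^f\}\le\frac{N2^{t/f}}Q\,|T| .$$
By Hall's theorem, we can choose $k(r)\in\Gamma_r$ so that no category is chosen more than $L=\lceil N2^{t/f}/Q\rceil$ times.

Set $v_k=\alpha^{-1}\sum_{r:\,k(r)=k}e_r$. At $x_{r,s}$, category $k(r)$ lies on the required side and has score 1, while all others have score 0. Thus (1) holds with $D=2L/\alpha^2$. Letting $N\to\infty$ and $\alpha\to1$,
$$c^*(\Psi_B)\ge c(\Psi_B)\ge\tfrac12Qt\,2^{-t/f}\sim\tfrac12Q\log_2Q .$$

**Lower bound in item 3.** Let $A$ and $B$ be the positive and negative sides of $\psi$. For $\rho\in\{0,1\}$, Theorem 1 suffices. Otherwise, for large $Q$, set
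$$t=\Big\lfloor\log_2\frac Q{\log_2Q}\Big\rfloor,\qquad a=|A|+2-2^t,\qquad a'=|B|+2-2^t .$$
Let $N$ be a multiple of $aa'$, and give every point the offset $b=(\sqrt a-\sqrt{a'})/(\sqrt a+\sqrt{a'})$.

Apply Lemma 3 to $A$ and the positive signs, with $L=N/a$. Apply it also to $B$ and the negative signs, with $L=N/a'$. Set $v_k=(1+b)p_k$ on $A$ and $v_k=(1-b)p_k$ on $B$. At each point exactly one score is positive. It lies on the required side and equals $1+y_{r,s}b$, so (1) holds. The inner products are nonnegative, whence
$$\|v_k-v_l\|^2\le\frac{8N}{\alpha^2(\sqrt a+\sqrt{a'})^2}+\frac{8t}{\beta^2}.$$
Letting $N\to\infty$ and then $\alpha\to1$ gives $c(\{\psi\})\ge t(\sqrt a+\sqrt{a'})^2/8$, which has the announced asymptotics.

**Upper bound in item 3.** Fix $\mu,\nu>0$ with $\mu+\nu=1$. Center the $v_k$ with weight $\mu$ on $A$ and weight $\nu$ on $B$. For $T\in\{A,B\}$, let
$$E_T=\mathbb E\sum_{k\in T}\|v_k\|^2,\qquad U^T_i=\max_{k\in T}\langle v_k,x_i\rangle .$$
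By (3) and (1),
$$\mu E_A+\nu E_B\le\frac D2(\mu|A|+\nu|B|),\qquad Y_i\,(U_i^A-U_i^B-b_i)\ge1.\tag{9}$$
Fix an integer $J\ge5$. Let $\eta=2/J$ and $\sigma_j=j\eta/\sqrt{2\ln Q}$ for $1\le j\le J$. Let $\zeta$ be uniform on $[0,1]$ and independent of everything else.

*Step 1: one message per noise level.* Fix a side $T$. Write $V=(v_k)_{k\in T}$ and $O_j=V+\sigma_jZ$. Define
$$M_{ij}=\max_{k\in T}\langle O_{j,k},x_i\rangle,\qquad\bar M_{ij}=\mathbb E[M_{ij}\mid V],\qquad W_{ij}=\lfloor\bar M_{ij}/\eta+\zeta\rfloor .$$
The message $W_j=(W_{ij})_{i\le n}$ is a function of $(V,\zeta)$.

The expected maximum of at most $Q$ centered Gaussians of variance at most $\sigma_j^2$ is at most $\sigma_j\sqrt{2\ln Q}$. Together with Jensen's inequality, this gives $U_i^T\le\bar M_{ij}\le U_i^T+j\eta$. Hence $(W_j,\zeta)$ locates each $U_i^T$ in an interval of length $(j+1)\eta$.

*Step 2: the message is almost decodable.* Given $V$, the variable $M_{ij}$ is a $\sigma_j$-Lipschitz function of $Z$. By the Gaussian Poincaré inequality, its conditional variance is at most $\sigma_j^2$. Let $\hat W_{ij}=\lfloor M_{ij}/\eta+\zeta\rfloor$, which is a function of $(O_j,\zeta)$. Averaging over $\zeta$,
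$$\mathbb E|W_{ij}-\hat W_{ij}|=\frac{\mathbb E|M_{ij}-\bar M_{ij}|}\eta\le\chi,\qquad\text{where }\chi=\frac J{\sqrt{2\ln Q}} .$$
For large $Q$, we have $\chi<1$. Comparison with the law on $\mathbb Z$ proportional to $\chi^{|\cdot|}$ bounds the entropy of $W_{ij}-\hat W_{ij}$ by
$$\omega=\chi\ln\frac1\chi+\ln\frac{1+\chi}{1-\chi}.$$
Thus $H(W_j\mid O_j,\zeta)\le n\omega$, and $\omega\to0$ as $Q\to\infty$ with $J$ fixed.

*Step 3: the costs of the messages add up.* Write $W_{\ge j}=(W_j,\dots,W_J)$ and $W_{>j}=W_{\ge j+1}$. Let $R^T_j=H(W_{\ge j}\mid\zeta)$, with $R^T_{J+1}=0$. Set
$$\mathcal E_j=2\sigma_j^2\,I(V;O_j\mid W_{>j},\zeta),\qquad\mathcal E_0=0 .$$
By (4), $\mathcal E_J\le E_T$. The chain rule and Step 2 give
$$\begin{aligned}I(V;O_j\mid W_{>j},\zeta)&=I(W_j;O_j\mid W_{>j},\zeta)+I(V;O_j\mid W_{\ge j},\zeta)\\&\ge R^T_j-R^T_{j+1}-n\omega+I(V;O_j\mid W_{\ge j},\zeta).\end{aligned}$$
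The monotonicity in (4), applied conditionally on $(W_{\ge j},\zeta)$, shows that $2\sigma_j^2I(V;O_j\mid W_{\ge j},\zeta)\ge\mathcal E_{j-1}$. Therefore
$$\mathcal E_j-\mathcal E_{j-1}\ge\frac{j^2\eta^2}{\ln Q}\,(R^T_j-R^T_{j+1}-n\omega).$$
Summing by parts and using $j\eta\le2$,
$$E_T\ln Q\ge\eta^2\sum_{j=1}^J(2j-1)R_j^T-4Jn\omega.\tag{10}$$

*Step 4: the two sides together determine the signs.* Let $j,j'\ge1$ with $j+j'=J-3$. Given $\zeta$, the message of level $j$ for $A$ and that of level $j'$ for $B$ locate $U_i^A-U_i^B$ in an interval of length $(J-1)\eta<2$. By (9), they determine $Y$. Hence $R_j^A+R_{j'}^B\ge n\ln2$.

Combining this with (9) and (10),
$$\frac D2(\mu|A|+\nu|B|)\ln Q\ge n\,(\Sigma_J\ln2-4J\omega),$$
where
$$\Sigma_J=\eta^2\sum_{j=1}^{J-4}\min\{\mu(2j-1),\ \nu(2J-2j-7)\}.$$
As $J\to\infty$, $\Sigma_J$ tends to $\int_0^22\min\{\mu u,\nu(2-u)\}\,du=4\mu\nu$. Neither $\Sigma_J$ nor $\omega$ depends on $n$ or $D$. Letting $Q\to\infty$ and then $J\to\infty$ gives
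$$\limsup\frac{c(\{\psi\})}{Q\log_2Q}\le\frac18\Big(\frac\rho\nu+\frac{1-\rho}\mu\Big).$$
The infimum of the right-hand side over $\mu+\nu=1$ is $\frac18(\sqrt\rho+\sqrt{1-\rho})^2$. ∎

### A.7 Proof of Corollary 1

Each $h\in\bar{\mathcal H}$ defines a partial binary function on $\mathcal X\times\Psi$. Its value at $(x,\psi)$ is $\psi(k)$ if some $k\in S_\psi$ satisfies $\Delta h_k(x)\ge\epsilon$, and it is undefined otherwise. Let $n$ be the VC dimension of this class of partial functions.

Shattering by this class is condition (1) with null offsets, so $n\le c(\Psi)D$. Conversely, Lemma 2 applies with $L=\lfloor D/32\rfloor\ge D/64$. With (8) and Theorem 1, this gives $n\asymp q(1+K(\Psi))D$ and $n\ge2$.

For a class of partial functions of VC dimension $n$, the one-inclusion predictor has expected error at most $n/(m+1)$ on realizable distributions [Alon et al., 2021]. On a shattered set of $n\ge2$ points, every learner has a worst-case expected error of at least an absolute multiple of $\min\{1,n/m\}$ [Haussler et al., 1994]. ∎
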